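# Logic Games for True Concurrency: A Short Proof and a Counter-Example

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main result of Gutierrez's *Logics and Games for True Concurrency* is that two games for Trace Fixpoint Logic, one for model-checking and one for bisimulation, are sound, complete, determined, and decidable on finite systems. For the model-checking game we give a short proof of the full statement, including history-free strategies on infinite systems. It consists of one lemma and one induction on formulae, and uses no approximants, signatures, or determinacy theorem. For the bisimulation game on finitely branching systems we prove soundness and determinacy, and decidability in the finite case. We show that its completeness is false as stated, already for finite free-choice nets without auto-concurrency. Completeness holds if the game compares only consecutive transitions. It also holds for the original game if, in one of the two systems, the labels of a run determine which of its consecutive transitions are independent.

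## 1 Introduction

A partial order model records which actions of a concurrent system are independent, and a logic for such models should be able to observe this. Trace Fixpoint Logic, $\mathbb L_\mu$, introduced by Gutierrez [4], does so locally. Its modalities can test whether a transition depends on the previous one, and can select a maximal set of independent transitions. The main result of [4] concerns two games for this logic, in which Eve and Adam may choose such sets as well as single transitions.

For the *model-checking* game, the result says that Eve wins if the formula is true, that Adam wins if it is false, that the winner needs no memory, and that the winner is computable on finite systems [4, 5.10 and 5.12–5.15]. The shortest route we know in the literature has two stages. An induction on formulae gives winning strategies, and the history-free determinacy of parity games then removes their memory. We show that the second stage can be dropped. Take a *maximal* region on which Eve wins without memory. For a least fixpoint formula this region yields a pre-fixpoint, so the induction produces history-free strategies directly.

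For the *bisimulation* game, the result says that Eve wins exactly when the two systems satisfy the same formulae, and that the game is determined and is decidable on finite systems [4, 4.3–4.8]. This half cannot be proved in full, because its completeness clause is false. We give a counter-example, short proofs of the other clauses, and two corrected forms of completeness. The example also refutes the claim that the causal fragment of $\mathbb L_\mu$ captures history-preserving bisimilarity on the class of $\Xi$ systems [4, Theorem 3.27].

Section 2 fixes the definitions. Section 3 contains the proof for the model-checking game, and Section 4 treats the bisimulation game. Section 5 compares the arguments with earlier ones, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Systems with Independence

A *system* $\mathfrak T$ has a set of states, an initial state $s_0$, a set $T$ of transitions, and an irreflexive symmetric *independence* relation $I$ on $T$. A transition $t$ has a source $\sigma(t)$, a target $\tau(t)$ and a label $\delta(t)$. As in [4], the set $\mathfrak X(s)$ of transitions leaving a state $s$ is always finite. Of the axioms for transition systems with independence [13] we keep only the following consequence of A3 and A4 in [4, Definition 2.2].

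> **(Swap)** If $tu$ is a path and $t\,I\,u$, there is a path $u't'$ with the same endpoints such that $t'$ has the same label as $t$ and is independent of the same transitions, and likewise for $u'$ and $u$.

A safe Petri net gives a system whose states are the reachable markings and whose transitions are the firings of actions. Two firings are independent if their actions have no adjacent place in common and are enabled together at some reachable marking. An event structure gives a system whose states are its finite configurations. A transition adds one event, and two transitions are independent if their events are concurrent.

### 2.2 Trace Fixpoint Logic

For $R\subseteq\mathfrak X(s)$, write $M\sqsubseteq R$ if $M$ is a maximal subset of $R$ whose distinct elements are pairwise independent. The sets $M\sqsubseteq\mathfrak X(s)$ are the *maximal traces* at $s$.

A *process* is a pair $(R,t)$, where $R$ is a set $\mathfrak X(s)$ or a maximal trace, and $t\in T\cup\{t_\epsilon\}$. The dummy transition $t_\epsilon$ has target $s_0$ and is independent of nothing. The set of processes is $\mathfrak S$, and the initial process is $(\mathfrak X(s_0),t_\epsilon)$.

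The *modalities* $m$ are $a^c$, $a^{nc}$ and $\otimes$, where $a$ is a label. Each $r\in R$ with $\sigma(r)=\tau(t)$ and $\delta(r)=a$ gives a step
$$(R,t)\xrightarrow{m}(\mathfrak X(\tau(r)),r),$$
where $m=a^{nc}$ if $t\,I\,r$, and $m=a^c$ otherwise. Each $M\sqsubseteq R$ gives a step $(R,t)\xrightarrow{\otimes}(M,t)$.

Formulae are in positive normal form:
$$\phi::=Z\mid\neg Z\mid\phi\vee\phi\mid\phi\wedge\phi\mid\langle m\rangle\phi\mid[m]\phi\mid\mu Z.\phi\mid\nu Z.\phi .$$
Only free variables are negated, and no variable is bound twice or is both bound and free. A *literal* is a free variable or its negation.

A valuation $\mathcal V$ assigns subsets of $\mathfrak S$ to variables. The denotation $\|\phi\|_{\mathcal V}\subseteq\mathfrak S$ is the usual one: $\langle m\rangle$ and $[m]$ quantify over $m$-steps, and $\mu Z.\psi$ and $\nu Z.\psi$ denote the least and greatest fixpoints of the monotone map $f(Q)=\|\psi\|_{\mathcal V[Z:=Q]}$. By the Knaster–Tarski theorem [16], these exist, and the least one is contained in every $Q$ with $f(Q)\subseteq Q$.

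The *dual* $\bar\phi$ is obtained by negating the literals and exchanging $\vee$ with $\wedge$, $\langle m\rangle$ with $[m]$, and $\mu$ with $\nu$. It denotes the complement of $\|\phi\|_{\mathcal V}$.

Write $H\equiv K$ if the processes $H$ and $K$ agree on all formulae built from $\mathrm{tt}=\nu Z.Z$ by negation, conjunction and diamonds. Write $H\equiv_c K$ if they agree on those without $\otimes$. Systems are compared through their initial processes.

## 3 Logic Games for Model-Checking

**Definition 3.1 (Model-checking game).** The configurations of $\mathcal G(\phi,\mathcal V)$ are the pairs $H\vdash\psi$, where $H\in\mathfrak S$ and $\psi$ is a subformula or a bound variable of $\phi$. The moves are as follows.

| From | Chosen by | To |
|---|---|---|
| $H\vdash\psi_0\vee\psi_1$ | Eve | $H\vdash\psi_i$ |
| $H\vdash\psi_0\wedge\psi_1$ | Adam | $H\vdash\psi_i$ |
| $H\vdash\langle m\rangle\psi$ | Eve | $H'\vdash\psi$ with $H\xrightarrow{m}H'$ |
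| $H\vdash[m]\psi$ | Adam | $H'\vdash\psi$ with $H\xrightarrow{m}H'$ |
| $H\vdash\eta Z.\psi$, for $\eta\in\{\mu,\nu\}$ | forced | $H\vdash Z$ |
| $H\vdash Z$, for $Z$ bound by $\eta Z.\psi$ | forced | $H\vdash\psi$ |

A *play* is a maximal sequence of moves, starting at any configuration. At a literal, Eve wins if it is true and Adam wins otherwise. At a modality, a player who cannot move loses. In an infinite play, consider the outermost variable visited infinitely often. Eve wins if it is bound by $\nu$, and Adam wins if it is bound by $\mu$. ◁

We count forced moves as Eve's. A *history-free strategy* picks one move at each configuration where its player has a move. Two facts can be read off the rules.

- **(G1)** If $\phi$ is boolean or modal and $\psi$ is an immediate subformula, then $\mathcal G(\psi,\mathcal V)$ is a part of $\mathcal G(\phi,\mathcal V)$ that plays never leave.
- **(G2)** If $\phi=\eta Z.\psi$, then from $H\vdash\psi$ the games $\mathcal G(\phi,\mathcal V)$ and $\mathcal G(\psi,\mathcal V[Z:=Q])$ agree until some $H'\vdash Z$ is reached. There the second game stops, and Eve wins it iff $H'\in Q$. Plays that never reach $Z$ have the same winner in both games.

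An infinite play thus either has a suffix in the game of an immediate subformula, or visits infinitely often a variable bound at the root of $\phi$. By induction, the outermost variable in Definition 3.1 exists. Note also that a play has the same winner as each of its suffixes.

### 3.1 Soundness and Completeness

A *dominion* $(W,\lambda)$ is a set $W$ of configurations with a history-free strategy $\lambda$ for Eve, defined on $W$, such that:

- neither $\lambda$ nor a move of Adam leads out of $W$;
- Eve wins every $\lambda$-play that starts in $W$.

**Lemma 3.2 (Maximal dominions).** *Every game $\mathcal G(\phi,\mathcal V)$ has a dominion $(W,\lambda)$ with the following property.*

> $(*)$ *If $\kappa$ is a history-free strategy for Eve, and every $\kappa$-play from a configuration $C$ is won by Eve or visits $W$, then $C\in W$.*

*Proof.* Order dominions by extension. The union of a chain is a dominion, because a play that starts in one member stays in that member. By Zorn's lemma there is a maximal dominion $(W,\lambda)$.

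Given $\kappa$ and $C$, let $\lambda'$ be $\lambda$ on $W$ and $\kappa$ elsewhere. A $\lambda'$-play from $C$ either visits $W$, and then has a winning suffix, or is a $\kappa$-play that avoids $W$. Eve wins it in both cases. Adding to $W$ all configurations on these plays therefore gives a dominion, with strategy $\lambda'$, that extends $(W,\lambda)$. By maximality, $C\in W$. ∎

**Theorem 3.3 (Completeness).** *In $\mathcal G(\phi,\mathcal V)$, Eve has a history-free strategy that wins from every $H\vdash\phi$ with $H\in\|\phi\|_{\mathcal V}$.*

*Proof.* We use induction on $\phi$, for all $\mathcal V$ at once. Literals are immediate. Let $(W,\lambda)$ be given by Lemma 3.2. Strategies defined on part of the game are extended arbitrarily.

*Boolean and modal formulae.* Let $\psi$ be an immediate subformula. By the induction hypothesis, (G1) and $(*)$, the set $W$ contains every $H'\vdash\psi$ with $H'\in\|\psi\|_{\mathcal V}$. Now let $H\in\|\phi\|_{\mathcal V}$. If Eve chooses at $H\vdash\phi$, some move leads to such a configuration. If Adam chooses, every move does. By $(*)$, the configuration $H\vdash\phi$ lies in $W$, so $\lambda$ wins from it.

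*Least fixpoints, $\phi=\mu Z.\psi$.* Put
$$Q=\{H:\ (H\vdash Z)\in W\},$$
and let $\kappa$ be the strategy given by the induction hypothesis for $\mathcal G(\psi,\mathcal V[Z:=Q])$. Let $H\in\|\psi\|_{\mathcal V[Z:=Q]}$. A $\kappa$-play of $\mathcal G(\phi,\mathcal V)$ from $H\vdash Z$ first moves to $H\vdash\psi$. By (G2), either it never returns to $Z$ and Eve wins it, or its first return is at a process in $Q$, and so it visits $W$. By $(*)$, $H\in Q$.

Thus $\|\psi\|_{\mathcal V[Z:=Q]}\subseteq Q$, and hence $\|\phi\|_{\mathcal V}\subseteq Q$. For $H\in\|\phi\|_{\mathcal V}$, the forced move from $H\vdash\phi$ therefore enters $W$, and $\lambda$ wins.

*Greatest fixpoints, $\phi=\nu Z.\psi$.* Put
$$Q=\|\phi\|_{\mathcal V}=\|\psi\|_{\mathcal V[Z:=Q]},$$
and take $\kappa$ from the induction hypothesis as before. By (G2), a $\kappa$-play from $H\vdash\phi$ with $H\in Q$ visits $Z$ only at processes in $Q$. If there is a last visit, Eve wins the rest of the play by the choice of $\kappa$. Otherwise she wins because $Z$ is outermost and is bound by $\nu$. ∎

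**Corollary 3.4 (Soundness and determinacy).** *Adam has a history-free strategy that wins from every $H\vdash\phi$ with $H\notin\|\phi\|_{\mathcal V}$. Hence exactly one player has a winning strategy from $H\vdash\phi$, and it is Eve iff $H\in\|\phi\|_{\mathcal V}$.*

*Proof.* Apart from who makes the forced moves, $\mathcal G(\bar\phi,\mathcal V)$ is $\mathcal G(\phi,\mathcal V)$ with the players exchanged. Apply Theorem 3.3 to $\bar\phi$. ∎

**Corollary 3.5 (Decidability).** *On finite systems the winner is computable.*

*Proof.* The set $\mathfrak S$ and its steps are finite and computable. So $\|\phi\|_{\mathcal V}$ is computable, each fixpoint being reached within $|\mathfrak S|$ iterations. Apply Corollary 3.4. ∎

This completes the proof of the main result for the model-checking game.

### 3.2 Invariance and Infinite Posets

A *bisimulation* is a relation between the processes of two systems such that, for each related pair, every $m$-step on either side is matched by an $m$-step on the other, with related targets.

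**Corollary 3.6 (Invariance).** *Bisimilar processes satisfy the same closed formulae. The same holds if $\otimes$ is omitted from both the bisimulation and the formulae.*

*Proof.* Let $H$ and $K$ be related, and let $H$ satisfy $\phi$. While playing from $K\vdash\phi$, Eve keeps a second play from $H\vdash\phi$ that follows her winning strategy. She copies moves between the plays so that their formulae are equal and their processes are related. She is never stuck, and infinite plays with the same formulae have the same winner. So she wins, and $K$ satisfies $\phi$ by Corollary 3.4. ∎

The principal application in [4] follows. Thiagarajan's regular trace event structures are exactly the unfoldings of finite safe nets [17].

**Corollary 3.7.** *Given a finite labelled safe net and a closed formula, it is decidable whether the unfolding of the net satisfies the formula.*

*Proof.* We use the standard properties of the unfolding [12]. Each configuration determines a marking. The events enabled at the configuration correspond bijectively to the actions enabled at the marking, compatibly with labels and firing. Two events that are enabled together, or occur consecutively, are concurrent iff the corresponding firings are independent.

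Hence sending each reachable process of the unfolding to its image in the finite system of the net is a bisimulation. Apply Corollaries 3.6 and 3.5. ∎

## 4 Logic Games for Bisimulation

A *run* is a path $\pi=t_1\dots t_n$ from the initial state. Its *causal order* $\le_\pi$ is the least partial order on $\{1,\dots,n\}$ in which $i\le_\pi j$ whenever $i<j$ and $t_i,t_j$ are not independent. Two runs with the same sequence of labels are:

- *synchronous* if they have the same causal order;
- *locally synchronous* if, for each $i$, the transitions at positions $i$ and $i+1$ are independent in both runs or in neither.

Consecutive positions are incomparable exactly when their transitions are independent. So synchronous runs are locally synchronous.

In [4] synchrony is phrased as isomorphism of the two labelled orders, and systems are assumed to have no auto-concurrency. Equally labelled positions of a run then form a chain, so such an isomorphism must match position $i$ with position $i$, as above.

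**Definition 4.1 (Bisimulation games).** The *trace history-preserving bisimulation (thpb) game* on $\mathfrak T_1$ and $\mathfrak T_2$ starts from the pair of empty runs. Each round has two parts.

1. Adam may choose a maximal trace at the end of either run. Eve then chooses one at the end of the other run, and only the transitions in these two sets are available in this round. If Adam declines, all outgoing transitions are available.
2. Adam extends either run by an available transition. Eve extends the other by an available transition so that the new runs are synchronous.

A player who cannot move loses, and Eve wins infinite plays. The *hpb game*, which defines history-preserving bisimilarity, omits part 1. The *local* version of either game requires only locally synchronous runs. ◁

### 4.1 Logical Correspondence

**Theorem 4.2 (Local games).** *Eve has a winning strategy in the local thpb game iff $\mathfrak T_1\equiv\mathfrak T_2$. She has one in the local hpb game iff $\mathfrak T_1\equiv_c\mathfrak T_2$.*

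*Proof.* Before each part of a round, associate with each run the process formed by its available transitions and its last transition. Moves in part 1 are $\otimes$-steps. An answer in part 2 is legal exactly when its step has the same modality as Adam's.

Suppose Eve has a winning strategy. The pairs of processes that arise when she follows it form a bisimulation. Indeed, the only step Adam cannot try is a second $\otimes$-step in the same round, and on both sides that step leads from a process to itself. Corollary 3.6 gives $\mathfrak T_1\equiv\mathfrak T_2$.

Conversely, Eve can keep the two processes equivalent. Let $H\equiv K$ and $H\xrightarrow{m}H'$, and let $K_1,\dots,K_n$ be the finitely many $m$-successors of $K$. If none is equivalent to $H'$, choose $\phi_i$ true at $H'$ and false at $K_i$. Then $\langle m\rangle\bigwedge_i\phi_i$ separates $H$ from $K$, a contradiction. So Eve always has an answer.

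For the second statement, omit $\otimes$ throughout. ∎

**Corollary 4.3 (Determinacy and soundness).** *All four games are determined. Adam has a winning strategy in the thpb game if $\mathfrak T_1\not\equiv\mathfrak T_2$, and in the hpb game if $\mathfrak T_1\not\equiv_c\mathfrak T_2$.*

*Proof.* If Adam has no winning strategy, Eve can always answer so that he still has none. She is then never stuck, so she wins. Moreover, a winning strategy for Eve in either original game also wins its local version, and Theorem 4.2 applies. ∎

### 4.2 Decidability

**Theorem 4.4 (Decidability).** *On finite systems the winner of each of the four games is computable.*

*Proof.* We give each pair of runs a summary, from a finite set, that determines the legal moves and the next summary. Adam's aim is then to reach a dead end for Eve in a finite graph, which is decided by backward iteration. For the local games, the two last transitions suffice.

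For the original games, let $\mathrm{Dep}(t)$ be the set of transitions not independent of $t$. For $\pi=t_1\dots t_n$ put
$$D_\pi(i)=\bigcup_{j\,:\,i\le_\pi j}\mathrm{Dep}(t_j).$$
In a run $\pi u$, position $i\le n$ lies below $n+1$ iff $u\in D_\pi(i)$. In that case $D_{\pi u}(i)=D_\pi(i)\cup\mathrm{Dep}(u)$, and otherwise $D_{\pi u}(i)=D_\pi(i)$. Also $D_{\pi u}(n+1)=\mathrm{Dep}(u)$.

Summarise a synchronous pair $(\pi_1,\pi_2)$ by its end states and the set
$$F=\{(D_{\pi_1}(i),D_{\pi_2}(i)):1\le i\le n\}\subseteq 2^{T_1}\times2^{T_2}.$$
Equally labelled extensions $u,v$ preserve synchrony iff $u\in X\Leftrightarrow v\in Y$ for all $(X,Y)\in F$. The equations above then give the next summary. ∎

### 4.3 Failure of Completeness

A net is *free-choice* if, whenever several actions consume from the same place, that place is their only input. The $\Xi$ systems of [4] include all free-choice nets without auto-concurrency.

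**Theorem 4.5 (Incompleteness).** *There are finite safe free-choice nets $A$ and $B$ without auto-concurrency such that $A\equiv B$, but Adam has a winning strategy in the hpb game, and hence in the thpb game.*

*Proof.* The net $A$ has initial marking $\{p,q\}$ and the following actions, each labelled by its letter:
$$a_i:\{p\}\to\{p_i\}\quad(i=0,1,2),\qquad b_j:\{q\}\to\{q_j\}\quad(j=1,2,3),$$
$$d_1:\{p_1,q_1\}\to\{r_1\},\qquad d_2:\{p_2,q_2\}\to\{r_2\},\qquad d_3:\{q_3\}\to\{r_3\}.$$
The net $B$ is $A$ without $a_0$ and $p_0$. Both nets are safe and free-choice. No run repeats a label, so there is no auto-concurrency.

*Adam wins the hpb game.* He plays $a_0$ in $A$, and Eve must answer with some $a_i$, $i\in\{1,2\}$, in $B$. He then plays $b_i$ and $d_i$ in $B$. The only answers with the right labels are $b_3$ and $d_3$. But $d_i$ lies above both earlier transitions, whereas $d_3$ lies above $b_3$ only. The two causal orders are not isomorphic.

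*Eve wins the local thpb game.* Define the *type* of a run, starting from the longest runs, by
$$\mathrm{tp}(\pi)=\big\{\,\{m_r.\mathrm{tp}(\pi r):r\in M\}\ :\ M\text{ a maximal trace at the end of }\pi\,\big\}.$$
Here $m_r$ is the modality of $r$ after $\pi$, and the dot forms a pair. If two runs have equal types, Eve can match any maximal trace, and any transition within it, so that the types remain equal. Every outgoing transition lies in a maximal trace, so she can also do this when Adam declines part 1.

The following table holds in both nets.

| Run | Type |
|---|---|
| any run with no extension | $O=\{\emptyset\}$ |
| $a_ib_3$; also $a_jb_j$ and $b_ja_j$ for $j=1,2$ | $D=\{\{d^c.O\}\}$ |
| $b_3a_i$ | $E=\{\{d^{nc}.O\}\}$ |
| $b_3d_3$ | $G=\{\{a^{nc}.O\}\}$ |
| $a_i$ | $X=\{\{b^{nc}.D\},\{b^{nc}.O\}\}$ |
| $b_1$, $b_2$ | $Y=\{\{a^{nc}.D\},\{a^{nc}.O\}\}$ |
| $b_3$ | $U=\{\{a^{nc}.E,\ d^c.G\}\}$ |
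| empty run | $\{\{a^c.X,\ b^c.Y\},\{a^c.X,\ b^c.U\}\}$ |

The important row is that of $a_i$. For every $i$, including $0$, the action $b_3$ leads to type $D$, at least one of $b_1,b_2$ leads to type $O$, and no other type arises. The empty runs have equal types, so $A\equiv B$ by Theorem 4.2. ∎

This refutes Lemma 4.5, Theorems 3.27 and 4.6, and Conjectures 3.17 and 3.30 of [4]. Adam never uses part 1, so the refutation does not depend on how that rule is read. The step that fails is the passage from local to global synchrony in [4, Lemma 3.25]: the runs $a_0b_3d_3$ and $a_1b_1d_1$ are locally synchronous but not synchronous.

### 4.4 When Local Causality Suffices

Call a system *label-determined* if any two of its runs with the same labels are locally synchronous. Deterministic systems have this property. So do systems in which independence of consecutive transitions depends only on their labels, including all interleaving systems.

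**Lemma 4.6.** *Let $\mathfrak T_1$ be label-determined and $\mathfrak T_1\equiv_c\mathfrak T_2$. Then any runs $\pi_1$ of $\mathfrak T_1$ and $\pi_2$ of $\mathfrak T_2$ with the same labels are synchronous.*

*Proof.* Let $m_1,\dots,m_n$ be the modalities along $\pi_2$. Both systems satisfy $\langle m_1\rangle\cdots\langle m_n\rangle\mathrm{tt}$, so some run of $\mathfrak T_1$ is locally synchronous with $\pi_2$. As $\mathfrak T_1$ is label-determined, so is $\pi_1$.

Now use (Swap) to exchange independent neighbours in a run, letting each transition keep its original position number. This leaves the causal order on the numbers unchanged. Any two linear extensions of a finite order are connected by exchanges of incomparable neighbours. So the arrangements reachable from $\pi_k$ are exactly the linear extensions of $\le_{\pi_k}$.

By local synchrony, $\pi_1$ and $\pi_2$ allow the same exchanges. Making one in both runs again gives runs with the same labels, to which the first paragraph applies. Hence the two orders have the same linear extensions, and so are equal. ∎

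**Corollary 4.7 (Restricted completeness).** *Suppose one of the two systems is label-determined. Then Eve has a winning strategy in the thpb game iff $\mathfrak T_1\equiv\mathfrak T_2$, and in the hpb game iff $\mathfrak T_1\equiv_c\mathfrak T_2$.*

*Proof.* One direction is Corollary 4.3. For the other, Lemma 4.6 shows that each game coincides with its local version, and Theorem 4.2 applies. ∎

## 5 Discussion and Related Work

**Model-checking.** The game extends Stirling's [14], through work of Gutierrez and Bradfield [6]. The proof in [4] follows the method of Streett and Emerson [15], in which variables carry ordinal approximants that must be shown to descend along a play.

The proof closest to ours is that of Hofmann and Ruess [8], who replace this method by structural induction. For unrestricted strategies, the induction in Theorem 3.3, including the use of the winning region as a pre-fixpoint, is essentially theirs, and we claim no improvement for that weaker statement. They also extract strategies from fixpoint iteration on finite systems. Venema [18] likewise argues by induction on formulae, using an auxiliary unfolding game.

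**History-free strategies.** In the least fixpoint case of such an induction, Eve changes strategy on reaching her winning region, and must remember the change. On arbitrary systems this memory is usually removed by the history-free determinacy of parity games, due to Emerson and Jutla [2] and to Mostowski. Short proofs of that theorem were given by Zielonka [20] and Le Roux [11]. Le Roux's has a lemma that merges history-free strategies, followed by an induction on priorities that splits vertices and passes to a residual subgame.

Lemma 3.2 is a variant of that merging lemma, which Le Roux regards as probably folklore. The word "dominion" comes from [10]. Our simplification is to use the lemma, in the form $(*)$, inside the induction on formulae. Eve's change of strategy then depends only on whether the current configuration lies in $W$. The translation to parity games, the second induction and its auxiliary games all disappear. Zorn's lemma is the only transfinite tool, and finite systems do not need it.

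**Bisimulation.** Theorem 4.2 is the argument of Hennessy and Milner [7] applied to processes. Determinacy in Corollary 4.3 is the Gale–Stewart argument for closed games. Deciding history-preserving bisimilarity by finite summaries of the past goes back to Vogler [19] and to Jategaonkar and Meyer [9].

The nets of Theorem 4.5 resemble those of Fröschle [3], reproduced in [4], which separate history-preserving bisimilarity from its hereditary version. Our refutation concerns the statements in [4]; we make no claim about the later treatment in [5]. A logic that does capture history-preserving bisimilarity, by naming earlier events, was given by Baldan and Crafa [1].

## 6 Concluding Remarks

The choice of a maximal trace is an ordinary step between processes, so the second-order moves need no separate analysis in the model-checking game. Its soundness, completeness and history-free determinacy all follow from one maximality argument and one induction. A process, however, remembers only its last transition. The logic therefore matches the local bisimulation game exactly, while agreement with the original game needs a further hypothesis, such as that of Corollary 4.7.
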